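# The Price of Echo Chambers in Pairwise Training

Claude

*Autonomous unpublished manuscript*

## Abstract

To choose among $n$ options, such as the combinations of messages that an agent could receive, one often trains scores on pairs with different outcomes and keeps the $k$ highest. This procedure is known to be inconsistent when the options share errors. We determine its worst-case cost, up to absolute constants, for every nonnegative, nonincreasing, differentiable convex loss $\phi$ with $\phi'(0)<0$. We study population minimizers of the unpenalized, gain-weighted, all-pairs objective over free scores, with arbitrarily dependent utilities in $[0,1]$.

Let $N=n/k$ and $g=\phi'/\phi'(0)$, and let $R$ solve $g(-R)=3NR^{-3}\int_0^R x^2g(x)\,dx$. The worst-case ratio of optimal to selected utility is $\Theta(\sqrt{N g(-R)})$. This gives $\Theta(N^{5/8})$ for the squared hinge loss and $\Theta(N/\log^{3/2}N)$ for the exponential loss. The smallest order in the class is $\sqrt N$, attained exactly by its Lipschitz members. No selection rule improves these orders, even if it is randomized and sees the entire set of minimizers.

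## 1 Introduction

A language-model agent can be helped by some messages and misled by others. Meng et al. (2026) therefore score every combination of the available messages and deliver the highest-scoring one. They learn the scores from pairs of combinations, weighting each pair by its difference in utility. On binary outcomes, the objectives of RankNet, RankBoost, and RankSVM have the same form and differ in the loss applied to each pair.

In an echo chamber, many combinations succeed and fail together. Meng et al. show that such dependence matters. For the logistic loss, they bound the lost utility by a sum of covariances, and they give four combinations on which exact loss minimization selects the wrong one. Their bound can be vacuous under strong dependence, and it does not compare losses. This leaves the following question:

*How much utility does pairwise training guarantee under arbitrary dependence, and which properties of the loss decide the answer?*

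We show that one number answers both parts. It is obtained by balancing the slope of the loss on misordered pairs against a moment of its slope on correctly ordered pairs. For the losses and the population objective specified in the abstract, we prove the following results.

- **A guarantee under any dependence.** We bound the selected utility in terms of the optimal utility and the average utility. The bound holds for every score vector, with an additive term for the remaining gradient (Theorem 1).
- **A matching obstruction.** We construct problems that have different optimal options but the same set of minimizers. Calibrating, sampling from, or otherwise post-processing the scores therefore improves the guarantee by at most a constant factor (Theorem 2).
- **A classification of losses.** We give a formula for the worst-case utility ratio, with constants independent of the loss. Every exponent in $[1/2,1)$ occurs, and the exponential loss is within a polylogarithmic factor of random selection (Theorem 3). The same formula governs best-of-$N$ sampling from a uniform pool (Corollary 1).

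## 2 Related Work

**Message selection.** The closest work is Meng et al. (2026), whose objective and population setting we adopt. Their counterexample loses an amount of utility approaching $2/9$. We study the worst case for every number of options and for a whole class of losses.

**Consistency of ranking losses.** Duchi et al. (2010, 2013) show that convex pairwise surrogates are inconsistent for pairwise disagreement even under low noise. Gao and Zhou (2011) prove inconsistency in multilabel ranking for essentially the class of losses considered here. Dembczyński et al. (2012) explain the role of label dependence and prove consistency of univariate losses. Badithela et al. (2026) give three policies that Bradley–Terry fitting misorders. These negative results establish that a minimizer can be wrong, but do not determine the worst-case utility ratio.

**Distortion.** Our ratio follows the notion of distortion in social choice (Procaccia and Rosenschein, 2006). Gölz et al. (2025) study it for alignment from heterogeneous Bradley–Terry users, where the comparisons themselves lose information. In our setting the comparisons determine all differences in expected utility, so the whole cost comes from the training objective. Procaccia et al. (2025) study the related sensitivity of reward models to near-duplicate options.

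**Proof techniques.** Our upper bound uses the Hardy–Littlewood maximal inequality. It also borrows the idea of touching a function by a barrier from the theory of elliptic equations (see Caffarelli and Silvestre, 2009). The maximal inequality is the only outside result that we need.

## 3 The Price of a Pairwise Loss

We index the options by $[n]=\{1,\dots,n\}$. For combinations of a set $\mathcal C$ of messages, $n=2^{|\mathcal C|}$. With the scoring inputs fixed, the utility vector $u\in[0,1]^n$ has an arbitrary joint distribution $\mathcal P$. We write

$$
\mu_i=\mathbb E[u_i],\qquad w_{ij}=\mathbb E[(u_i-u_j)_+],\qquad
\mathcal L(S)=\sum_{i,j}w_{ij}\,\phi(S_i-S_j),\quad S\in\mathbb R^n. \tag{1}
$$

For $\phi(x)=\log(1+e^{-x})$, this is the expected loss of Meng et al.

We call $\phi:\mathbb R\to[0,\infty)$ *admissible* if it is convex, differentiable, and nonincreasing, with $\phi'(0)<0$. We rescale it so that $\phi'(0)=-1$ and put $g=-\phi'$. Thus $g$ is continuous, nonnegative, and nonincreasing, with $g(0)=1$ and $g(x)\to0$ as $x\to\infty$.

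### 3.1 Metrics for Measuring Selection Quality

**Utilities.** Fix $1\le k<n$ and let $N=n/k$. For $U\subseteq[n]$, write $\mu(U)=\sum_{i\in U}\mu_i$. Let $\widehat T$ contain the $k$ highest-scoring options, with ties broken arbitrarily. The optimal, selected, and average utilities are

$$
\mu^\star=\max_{|U|=k}\frac{\mu(U)}k,\qquad
\widehat\mu=\frac{\mu(\widehat T)}k,\qquad
\bar\mu=\frac{\mu([n])}n .
$$

Uniformly random selection obtains $\bar\mu\ge\mu^\star/N$.

**Price.** A *selection rule* maps the set of minimizers of $\mathcal L$ to a random $k$-subset $U$. The *price* of the loss is

$$
D_\phi(n,k)=\inf_{\text{rules}}\ \sup_{\mathcal P}\ \frac{\mu^\star}{\mathbb E[\mu(U)]/k}.
$$

The supremum is over distributions for which $\mu^\star>0$ and a minimizer exists.

**Echo strength.** Define

$$
G(r)=3\int_0^1z^2g(rz)\,dz=\frac3{r^3}\int_0^r x^2g(x)\,dx .
$$

This function is continuous, positive, and nonincreasing, with $G(0)=1$ and $G(r)\to0$. Hence some $R>0$ satisfies

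$$
g(-R)=N\,G(R). \tag{2}
$$

The *echo strength* of the loss is

$$
\Gamma=\Gamma_\phi(N)=N\,g(-R)=N^2G(R). \tag{3}
$$

The two sides of (2) are monotone in opposite directions, so $\Gamma$ does not depend on the choice of solution. We always have $N\le\Gamma\le N^2$.

### 3.2 Key Observations

Two informal observations explain (2) when $k=1$. The proofs do not rely on them.

**Rare failures pull a good option down.** Suppose that a good option fails on the rare occasions when a crowd of poor options succeeds. If the crowd has utility about $\varepsilon$ and scores lower by $R$, these comparisons pull the good option down with a gradient of about $\varepsilon n\,g(-R)$.

**Nested errors keep the crowd spread out.** The same gradient lifts the crowd, so the score gap persists only if something resists it. Suppose that the crowd's success events are nested and its scores are evenly spread over an interval of length $R$. Members at distance $x$ then differ in utility by about $\varepsilon x/R$, and about $(n/R)^2x\,dx$ such pairs straddle a given threshold. Together they resist with a gradient of about $\varepsilon n^2G(R)$.

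**Remark.** The two effects balance at (2), where both have order $\varepsilon\Gamma$. Now consider a mediocre option of utility $v$ that succeeds whenever the crowd does. It escapes the downward pull and receives a fraction $v$ of the good option's upward push. It can therefore keep up with the good option once $v\varepsilon\Gamma\gtrsim1$.

### 3.3 Theoretical Analysis

Our first theorem shows that no form of dependence is substantially worse than this example.

**Theorem 1 (Guarantee under any dependence).** *Let $\phi$ be admissible. For any $\mathcal P$ and any $S\in\mathbb R^n$, put $\delta=\|\nabla\mathcal L(S)\|_1/(2k^2)$. Then*

$$
\bar\mu\le\widehat\mu+\delta/N
\qquad\text{and}\qquad
\mu^\star\le500\sqrt{\Gamma\,\bar\mu\,\widehat\mu}+16\,\delta .
$$

*In particular, if $\mu^\star>0$, every minimizer satisfies*

$$
\widehat\mu\ge\max\Big\{\bar\mu,\ \frac{(\mu^\star)^2}{500^2\,\Gamma\,\bar\mu}\Big\}. \tag{4}
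$$

Appendix B.1 contains the proof. If $g$ is $L$-Lipschitz, then $\delta\le nk^{-2}\sqrt{L(\mathcal L(S)-\inf\mathcal L)/2}$. For such losses, the theorem also converts excess loss into a utility guarantee that has no covariance terms.

The next theorem shows that both terms of (4) are necessary.

**Theorem 2 (Minimizers do not identify the good options).** *There is an absolute constant $C$ with the following property. Let $\phi$ be admissible, $0<\beta\le1/2$, and $4\beta/N\le\alpha<\beta$. There is a finite family of distributions of binary utilities, all with $\mu^\star=\beta$ and $\bar\mu=\alpha$, whose losses have the same nonempty set of minimizers. Every selection rule has, on some member of the family,*

$$
\frac{\mathbb E[\mu(U)]}k\le C\Big(\alpha+\frac{\beta^2}{\Gamma\alpha}\Big).
$$

Appendix B.2 contains the proof. In the stated range, the two theorems determine the guaranteed utility up to absolute constants. Below $\bar\mu=\mu^\star/\sqrt\Gamma$, its order *decreases* as the average option improves. Above this point, training guarantees only a constant multiple of what random selection obtains.

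## 4 Comparing Losses

### 4.1 The Price Formula

Optimizing over the average utility gives the main result.

**Theorem 3 (Price of every admissible loss).** *There is an absolute constant $c>0$ such that, for every admissible $\phi$ and all $1\le k<n$,*

$$
c\sqrt{\Gamma_\phi(n/k)}\ \le\ D_\phi(n,k)\ \le\ 500\sqrt{\Gamma_\phi(n/k)} .
$$

*Keeping the $k$ highest scores of any minimizer achieves the upper bound. The lower bound holds even for binary utilities with pairwise nonnegative covariances. For fixed $\phi$ and $N\to\infty$, the price is $o(N)$, and it is $O(\sqrt N)$ if and only if $\phi$ is Lipschitz.*

Appendix B.3 proves the theorem and derives Table 1.

**Table 1.** Prices as $N=n/k\to\infty$. The constants in the third row depend on $p$.

| Loss | $\phi(x)$ before rescaling | Price |
|---|---|---|
| Logistic (Burges et al., 2005) | $\log(1+e^{-x})$ | $\Theta(N^{1/2})$ |
| Squared hinge (Chapelle and Keerthi, 2010) | $(1-x)_+^2$ | $\Theta(N^{5/8})$ |
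| Power hinge, $p>1$ | $(1-x)_+^p$ | $\Theta(N^{(2p+1)/(2p+4)})$ |
| Exponential (Freund et al., 2003) | $e^{-x}$ | $\Theta(N/\log^{3/2}N)$ |

Each of these losses orders an isolated pair correctly, and each is inconsistent on longer lists. Consistency therefore does not distinguish them, although their prices differ polynomially.

### 4.2 Best-of-$N$ Guarantees

A reward model is often used by drawing $N$ candidates and returning the highest-scoring one. In this case the price depends on the number of draws and not on the size of the pool.

**Corollary 1 (Best-of-$N$ sampling).** *Let $\phi$ be admissible and let the integer $N\ge2$ divide $n$. Draw $N$ options independently and uniformly. An oracle returns the draw with the largest $\mu_i$. A learner returns the draw with the largest score under a minimizer of (1), breaking ties in a fixed order. The worst-case ratio of their expected utilities is $\Theta(\sqrt{\Gamma_\phi(N)})$, with absolute constants.*

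The proof is also in Appendix B.3.

## 5 Conclusion

For admissible losses, the worst-case cost of shared errors in the objective (1) is determined, up to constants, by the scalar equation (2). A steeper penalty on badly misordered pairs increases this cost, because it gives more influence to the rare failures of a good option. Post-processing the minimizers cannot recover the lost utility, so a remedy has to change the training procedure or use additional information.

## References

- A. Badithela et al. AnyRank: Reliable anytime policy ranking via sequential testing. arXiv:2610.14603, 2026.
- D. Buffoni, C. Calauzènes, P. Gallinari, and N. Usunier. Learning scoring functions with order-preserving losses and standardized supervision. ICML, 2011.
- C. Burges et al. Learning to rank using gradient descent. ICML, 2005.
- L. Caffarelli and L. Silvestre. Regularity theory for fully nonlinear integro-differential equations. *Communications on Pure and Applied Mathematics*, 2009.
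- O. Chapelle and S. S. Keerthi. Efficient algorithms for ranking with SVMs. *Information Retrieval*, 2010.
- K. Dembczyński, W. Kotłowski, and E. Hüllermeier. Consistent multilabel ranking through univariate loss minimization. ICML, 2012.
- J. Duchi, L. Mackey, and M. Jordan. On the consistency of ranking algorithms. ICML, 2010.
- J. Duchi, L. Mackey, and M. Jordan. The asymptotics of ranking algorithms. *Annals of Statistics*, 2013.
- Y. Freund, R. Iyer, R. Schapire, and Y. Singer. An efficient boosting algorithm for combining preferences. *JMLR*, 2003.
- W. Gao and Z.-H. Zhou. On the consistency of multi-label learning. COLT, 2011.
- P. Gölz, N. Haghtalab, and K. Yang. Distortion of AI alignment: Does preference optimization optimize for preferences? NeurIPS, 2025.
- C. Meng, W. Yu, M. Tang, and C. Li. Social circuits behind multi-agent echo chambers. arXiv:2609.34444, 2026.
- A. Procaccia and J. Rosenschein. The distortion of cardinal preferences in voting. Cooperative Information Agents, 2006.
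- A. Procaccia, B. Schiffer, and S. Zhang. Clone-robust AI alignment. ICML, 2025.
- W. Rudin. *Real and Complex Analysis*, third edition. McGraw-Hill, 1987.
- T. Zhang. Statistical analysis of some multi-category large margin classification methods. *JMLR*, 2004.

## A Notations and Basic Facts

We write $M=n\bar\mu$ and $\Delta=\frac12\|\nabla\mathcal L(S)\|_1=k^2\delta$. The definition of $w$ gives

$$
w_{ij}-w_{ji}=\mu_i-\mu_j,\qquad (\mu_i-\mu_j)_+\le w_{ij}\le\mu_i . \tag{5}
$$

Put $f_{ij}=w_{ij}g(S_i-S_j)-w_{ji}g(S_j-S_i)$. Then $f_{ij}=-f_{ji}$ and $-\partial_i\mathcal L=\sum_jf_{ij}$. The coordinates of the gradient sum to zero, so every $U\subseteq[n]$ satisfies

$$
\Big|\sum_{i\in U}\sum_{j}f_{ij}\Big|=\Big|\sum_{i\in U}\sum_{j\notin U}f_{ij}\Big|\le\Delta . \tag{6}
$$

If $x=S_i-S_j\ge0$, then $g(x)\le1\le g(-x)$, and hence

$$
f_{ij}=(\mu_i-\mu_j)g(x)-w_{ji}\,[g(-x)-g(x)],\qquad f_{ij}\le\mu_i-\mu_j . \tag{7}
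$$

Since $g$ is nonincreasing and $r^3G(r)$ is nondecreasing,

$$
g(r)\le G(r),\qquad G(r/3)\le27\,G(r). \tag{8}
$$

We use the maximal inequality in the following form (Rudin, 1987, Theorem 7.4). For a Borel probability measure $\lambda$ on $\mathbb R$ and $a>0$, the set

$$
\{z:\ \lambda([z-h,z+h])>2ah\text{ for some }h>0\}
$$

is open and has Lebesgue measure at most $3/a$.

## B Proofs

Appendix B.1 bounds the gradient that can cross an interval of scores and deduces Theorem 1. Appendix B.2 constructs the indistinguishable problems. Appendix B.3 combines the two.

### B.1 Guarantee under Any Dependence

The first lemma assumes nothing about the spacing of the scores or their agreement with the utilities.

**Lemma 1 (Every interval contains a weak threshold).** *For any $S\in\mathbb R^n$, $y\in\mathbb R$, and $r>0$, there is $t\in[y,y+r]$ such that*

$$
F(t):=\sum_{i,j:\ S_i\ge t>S_j}(\mu_i-\mu_j)\,g(S_i-S_j)\le1152\,nM\,G(r).
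$$

*Proof.* We may assume $M>0$. Define

$$
\lambda_i=\frac1{2n}+\frac{\mu_i}{2M},\qquad \theta_i=\frac{\mu_i}{2M\lambda_i}\in[0,1].
$$

The $\lambda_i$ sum to one. Since $\lambda_i\theta_i=\mu_i/(2M)$ and $\lambda_i(1-\theta_i)=1/(2n)$,

$$
\mu_i-\mu_j=4nM\,\lambda_i\lambda_j(\theta_i-\theta_j). \tag{9}
$$

*Constructing a barrier.* Let $\lambda$ be the measure that places mass $\lambda_i$ at $S_i$, and let

$$
E=\{z\in[y,y+r]:\ \lambda([z-h,z+h])\le12h/r\text{ for all }h>0\}.
$$

The maximal inequality with $a=6/r$ gives $|E|\ge r/2$. Define

$$
\psi(z)=\frac{|E\cap(-\infty,z]|}{|E|}.
$$

This function is nondecreasing and $(2/r)$-Lipschitz. It equals $0$ for $z\le y$ and $1$ for $z\ge y+r$.

*Choosing the threshold.* Put $e_i=\lambda_i(\theta_i-\psi(S_i))$. The function $t\mapsto\sum_{i:S_i\ge t}e_i$ takes finitely many values. We have $e_i\le0$ when $S_i\ge y+r$, and $e_i\ge0$ when $S_i<y$. Its minimum over $\mathbb R$ is therefore attained at some $t\in[y,y+r]$. By minimality,

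$$
\sum_{t\le S_i<t'}e_i\le0\quad(t'>t),\qquad \sum_{t'\le S_j<t}e_j\ge0\quad(t'<t). \tag{10}
$$

Fix $j$ with $S_j<t$. On the finitely many scores $S_i\ge t$, the function $g(S_i-S_j)$ is nonnegative and nonincreasing in $S_i$. It is thus a nonnegative combination of indicators of intervals $[t,t')$, and (10) gives

$$
\sum_{i:S_i\ge t}e_i\,g(S_i-S_j)\le0.
$$

In the same way, $\sum_{j:S_j<t}e_j\,g(S_i-S_j)\ge0$ for each $i$ with $S_i\ge t$. We also have

$$
\lambda_i\lambda_j(\theta_i-\theta_j)=\lambda_je_i-\lambda_ie_j+\lambda_i\lambda_j[\psi(S_i)-\psi(S_j)].
$$

Combining these facts with (9), we obtain

$$
\frac{F(t)}{4nM}\le\sum_{S_i\ge t>S_j}\lambda_i\lambda_j\,[\psi(S_i)-\psi(S_j)]\,g(S_i-S_j). \tag{11}
$$

*Bounding the barrier term.* For $h>0$, let $H(h)$ be the sum of $\lambda_i\lambda_j[\psi(S_i)-\psi(S_j)]$ over the pairs with $S_i\ge t>S_j$ and $S_i-S_j\le h$. If $H(h)>0$, then $E$ contains a point $z\in[t-h,t+h]$. In that case

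$$
\lambda([t-h,t+h])\le\lambda([z-2h,z+2h])\le24h/r .
$$

The masses of $[t-h,t)$ and $[t,t+h]$ then have product at most $(12h/r)^2$. Each difference of $\psi$ in the sum is at most $2h/r$. Since also $H(h)\le1$, we have $H(h)\le288\min\{1,h/r\}^3$.

Let $\nu$ be the probability measure on $(0,\infty)$ with $\nu([x,\infty))=g(x)$. The right side of (11) equals $\int H\,d\nu$, and

$$
\int H\,d\nu\le288\int\min\{1,h/r\}^3\,d\nu(h)=288\int_0^r\frac{3x^2}{r^3}\,g(x)\,dx=288\,G(r).\qquad\blacksquare
$$

**Lemma 2 (Misordered pairs spanning an interval).** *For any $S$, $y$, and $r>0$,*

$$
\sum_{S_i\ge y+r,\ S_j<y}w_{ji}\,g(S_j-S_i)\le\Lambda(r):=1153\,nM\,G(r)+\Delta .
$$

*Proof.* Take $t$ from Lemma 1 and apply (6) to $U=\{i:S_i\ge t\}$. By (7),

$$
\sum_{S_i\ge t>S_j}w_{ji}\,[g(S_j-S_i)-g(S_i-S_j)]\le F(t)+\Delta .
$$

All terms on the left are nonnegative, so we may keep only those with $S_i\ge y+r$ and $S_j<y$. For these pairs, (5) and (8) give $w_{ji}g(S_i-S_j)\le\mu_jG(r)$. The subtracted terms therefore sum to at most $nMG(r)$. $\blacksquare$

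*Proof of Theorem 1.* Applying (6) and (7) to $\widehat T$ gives

$$
-\Delta\le\sum_{i\in\widehat T,\ j\notin\widehat T}(\mu_i-\mu_j)=nk(\widehat\mu-\bar\mu).
$$

This is the first inequality.

For the second, let $s=\min_{i\in\widehat T}S_i$. Fix an optimal $k$-set, and let $B$ consist of its members outside $\widehat T$. Then $|B|\le k$ and $\mu(B)\ge k(\mu^\star-\widehat\mu)$. We bound the quantity

$$
Z=\sum_{j\notin\widehat T}g(s-S_j)
$$

from both sides.

*Lower bound on $Z$.* By (5) and (6),

$$
\begin{aligned}
k\widehat\mu Z+\Delta
&\ge\sum_{i\in\widehat T,\ j\notin\widehat T}w_{ij}g(S_i-S_j)+\Delta
\ \ge\sum_{i\in\widehat T,\ j\notin\widehat T}w_{ji}g(S_j-S_i)\\
&\ge\sum_{i\in\widehat T,\ b\in B}(\mu_b-\mu_i)
\ \ge\ k^2(\mu^\star-2\widehat\mu).
\end{aligned}\tag{12}
$$

*Upper bound on $Z$.* Let $r=R/3$, and put

$$
J=\{j\notin\widehat T:S_j\ge s-r\},\qquad Z_0=\sum_{j\in J}g(s-S_j).
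$$

By (8), $Z\le Z_0+nG(r)$. We have $S_b\le s$ for $b\in B$, and $g(s-S_j)\le1$ for $j\in J$. Hence

$$
Y_b:=\sum_{j\in J}w_{bj}\,g(S_b-S_j)\ge\sum_{j\in J}(\mu_b-\mu_j)\,g(s-S_j)\ge\mu_bZ_0-M . \tag{13}
$$

Split $B$ into $B_1=\{b\in B:S_b<s-2r\}$ and $B_2=B\setminus B_1$. Lemma 2 with $y=s-2r$ gives $\sum_{b\in B_1}Y_b\le\Lambda(r)$. For $B_2$, (6) gives

$$
\sum_{b\in B_2}Y_b\le\Delta+\sum_{b\in B_2}\sum_jw_{jb}\,g(S_j-S_b).
$$

The terms with $S_j\ge s-3r$ have $S_j-S_b\ge-R$, so they total at most $kMg(-R)$. The other terms total at most $\Lambda(r)$, by Lemma 2 with $y=s-3r$.

We now sum (13) over $B$. Using $\mu(B)\le M$ and $g(-R)\ge1$, we obtain

$$
\mu(B)Z\le2kMg(-R)+2307\,nMG(r)+3\Delta .
$$

By (8) and (2), $nG(r)\le27kg(-R)$. Moreover, $kMg(-R)=k^2\Gamma\bar\mu$. Therefore

$$
\mu(B)Z\le k^2\,(250^2\,\Gamma\bar\mu+3\delta). \tag{14}
$$

*Combining the bounds.* The claim is immediate if $\delta>\mu^\star/16$. It also holds if $\widehat\mu>\mu^\star/4$, because $\Gamma\bar\mu\ge N\bar\mu\ge\mu^\star$.

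Otherwise, $\mu(B)\ge3k\mu^\star/4$, and (12) gives $\widehat\mu Z\ge7k\mu^\star/16$. Multiplying (14) by $\widehat\mu/k^2$ yields

$$
\tfrac{21}{64}(\mu^\star)^2\le250^2\,\Gamma\bar\mu\widehat\mu+\tfrac3{64}(\mu^\star)^2 .
$$

Thus $\mu^\star\le500\sqrt{\Gamma\bar\mu\widehat\mu}$. $\blacksquare$

For the excess-loss statement after Theorem 1, raise by a common amount all scores with a negative partial derivative. Along this line, the derivative of $\mathcal L$ starts at $-\Delta$. It is $(Ln^2/4)$-Lipschitz, since at most $n^2/4$ pairs are affected and $w_{ij}+w_{ji}\le1$. Hence $\mathcal L(S)-\inf\mathcal L\ge2\Delta^2/(Ln^2)$.

### B.2 Problems with the Same Minimizers

We identify a binary utility vector with its set of successful options. We also allow finite measures in place of $\mathcal P$, defining $\mu$, $w$, and $\mathcal L$ by integration. Rescaling a measure does not change the minimizers. Neither does adding mass to the outcomes $\varnothing$ and $[n]$.

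**Lemma 3 (Hiding the good options).** *Let $\varepsilon>0$, and let $K$ be an integer with*

$$
2\le K\le\min\Big\{\frac N2,\ \frac1{2\varepsilon},\ \frac{\varepsilon\Gamma}{4\cdot10^6}\Big\}.
$$

*There are a set $T$ of $Kk$ options and measures $\mathcal P_B$, indexed by the $k$-subsets $B\subset T$, with the following properties.*

1. *They differ only by permutations of $T$, and they have the same nonempty set of minimizers.*
2. *Each $\mathcal P_B$ is a unit mass on the outcome $B$ plus a measure of total mass at most $3/(2K)$.*
3. *Each $\mathcal P_B$ has $\bar\mu\le2/N+\varepsilon$.*

*Proof.* The assumptions give $\varepsilon\le1/4$ and $\Gamma\ge3.2\cdot10^7$, so $n\ge\sqrt\Gamma>5000$. Let $m=n-Kk\ge n/2$. We call the options $1,\dots,m$ the *crowd* and let $T$ contain the rest.

Fix $p\in[0,1]$, to be chosen later. Let $B'$ equal $B$ with probability $p$, and otherwise be a uniformly random $k$-subset of $T$. The measure $\mathcal P_B$ has three parts:

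- mass $1$ on the outcome $B$;
- mass $1/K$ on the outcome $T$;
- for each $j\in[m]$, mass $\varepsilon/m$ distributed as the random outcome $(T\setminus B')\cup\{1,\dots,j\}$.

Properties 2 and 3 follow directly. We prove property 1 in four steps.

*Step 1: minimizing with $T$ tied.* Give each member of $T$ score $0$, and give crowd member $j$ score $-x_j$. The relevant weights are

$$
A_j:=\sum_{i\in T}w_{ij}=2k+(K-1)k\varepsilon\,\frac{j-1}m,\qquad
A'_j:=\sum_{i\in T}w_{ji}=k\varepsilon\,\frac{m-j+1}m,
$$

together with $w_{ij}=\varepsilon(j-i)_+/m$ inside the crowd. Up to an additive constant, the restricted loss is

$$
\sum_{j\le m}\big[A_j\phi(x_j)+A'_j\phi(-x_j)\big]+\sum_{i<j\le m}w_{ij}\,\phi(x_j-x_i).
$$

It depends on neither $B$ nor $p$. It is coercive because $A_j,A'_j>0$ and $\phi(x)\ge\max\{0,-x\}$. Fix a minimizer $x$, and let $S$ be the resulting score vector. For each $j\in[m]$, stationarity gives

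$$
A_jg(x_j)-A'_jg(-x_j)+\sum_{i<j}w_{ij}g(x_j-x_i)-\sum_{j<l\le m}w_{jl}g(x_l-x_j)=0 . \tag{15}
$$

We claim that $x_1\le\dots\le x_m$. Suppose that $x_{j+1}<x_j$, and subtract equation $j$ from equation $j+1$. By the monotonicity of $g$ and of the weights, the terms involving $T$, any $i<j$, or any $l>j+1$ contribute nonnegatively. The pair $(j,j+1)$ contributes $2w_{j,j+1}g(x_{j+1}-x_j)>0$. This is a contradiction.

Define

$$
Z=\sum_{j\le m}g(x_j),\qquad Q=\frac1k\sum_{j\le m}A'_jg(-x_j).
$$

Summing (15) over $j$ gives $kQ=\sum_jA_jg(x_j)$. Hence $Q\ge2Z$.

*Step 2: showing that $Q\ge4Kk$.* Let $\ell=\lfloor m/2\rfloor\ge n/5$. There are three cases.

First, suppose that $x_1<0$. Equation (15) for $j=1$ gives

$$
2k\le A_1g(x_1)=k\varepsilon\,g(-x_1)+\sum_{1<l\le m}w_{1l}\,g(x_l-x_1)\le k\varepsilon+\varepsilon Z .
$$

Thus $Z\ge k/\varepsilon\ge2Kk$, and $Q\ge4Kk$.

Second, suppose that $x_\ell\ge R$. Keeping the terms with $j\ge\ell$ in $Q$ gives

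$$
Q\ge\frac{\varepsilon m}8\,g(-R)\ge\frac{\varepsilon k\Gamma}{16}\ge4Kk .
$$

Third, suppose that $0\le x_1\le x_\ell<R$. For each $q<\ell$, summing (15) over $j>q$ gives

$$
\sum_{i\le q<j\le m}w_{ij}\,g(x_j-x_i)\le kQ.
$$

Summing these inequalities over $q$ gives

$$
\ell kQ\ge\frac\varepsilon m\sum_{i<j\le\ell}(j-i)^2g(x_j-x_i).
$$

Fix an integer $1\le d\le\ell/2$. There are at least $\ell/2$ differences $x_{i+d}-x_i$ with $i+d\le\ell$. They are nonnegative and sum to at most $dR$, so at least $\ell/4$ of them are at most $4dR/\ell$. It follows that

$$
kQ\ge\frac\varepsilon{4m}\sum_{1\le d\le\ell/2}d^2g\Big(\frac{4dR}\ell\Big)
\ge\frac\varepsilon{16m}\int_1^{\ell/4}z^2g\Big(\frac{4zR}\ell\Big)dz
\ge\frac\varepsilon{48m}\Big[\Big(\frac\ell4\Big)^3G(R)-1\Big].
$$

The middle inequality uses $z^2\le4d^2$ on $[d,d+1]$. By (2), $G(R)\ge1/n$, so $(\ell/4)^3G(R)\ge2$. Consequently,

$$
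kQ\ge\frac\varepsilon{96n}\Big(\frac n{20}\Big)^3G(R)\ge10^{-6}\varepsilon k^2\Gamma\ge4Kk^2 .
$$

*Step 3: making $S$ a global minimizer.* For every $p$, the partial derivatives of $\mathcal L$ at $S$ vanish on the crowd. They therefore sum to zero on $T$. By symmetry, they are constant on $B$ and constant on $T\setminus B$. It suffices to make $-\partial_b\mathcal L(S)$ vanish for $b\in B$. This quantity is affine in $p$ and does not depend on the choice of $B$.

At $p=0$, the second and third parts of $\mathcal P_B$ treat all members of $T$ alike. The first part contributes positively to $-\partial_i\mathcal L$ on $B$ and negatively on $T\setminus B$. Since the sum over $T$ is zero, $-\partial_b\mathcal L(S)>0$.

At $p=1$, the three parts give

$$
-\partial_b\mathcal L(S)=\big[(K-1)k+Z\big]+\frac ZK-\big[\varepsilon(K-1)k+Q\big]
<Kk+\frac32Z-Q\le Kk-\frac Q4\le0 .
$$

Hence one value $p\in(0,1)$ makes $\nabla\mathcal L(S)=0$ for every $B$. We fix this value. By convexity, $S$ minimizes all the losses.

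*Step 4: identifying all minimizers.* Let $S'$ be another minimizer for $\mathcal P_B$. Then $\mathcal L$ is constant on the segment from $S$ to $S'$, so each of its convex terms is affine there. Since $\phi$ is differentiable,

$$
g(S'_i-S'_j)=g(S_i-S_j)\quad\text{whenever }w_{ij}>0 . \tag{16}
$$

Conversely, (16) implies $\nabla\mathcal L(S')=0$. Thus (16) characterizes the minimizers.

Because $p<1$, we have $w_{ij}>0$ exactly when $i<j\le m$, or when $i\ne j$ and at least one of $i,j$ lies in $T$. Condition (16) therefore does not depend on $B$. $\blacksquare$

Property 2 gives $\mu^\star\ge1$. It also shows that, for a uniformly random $B$, every fixed option satisfies

$$
\mathbb E_B[\mu_i]\le\frac1K+\frac3{2K}\le\frac3K . \tag{17}
$$

By property 1, the output of a selection rule is independent of $B$. Its expected utility $\mathbb E[\mu(U)]/k$ is thus at most $3/K$ for some $B$.

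*Proof of Theorem 2.* Put

$$
\rho=\frac\alpha\beta,\qquad \varepsilon=\frac\rho2,\qquad \kappa=\min\Big\{\frac1\rho,\ \frac{\rho\Gamma}{8\cdot10^6}\Big\}.
$$

If $\kappa\ge2$, apply Lemma 3 with $K=\lfloor\kappa\rfloor$. Its assumptions hold because $\rho\ge4/N$.

If $\kappa<2$, use a single measure with mass $1$ on a $k$-set and mass $\varepsilon$ on its complement. Its loss is coercive modulo common shifts of the scores, so it has a minimizer.

In both cases, the measures have total mass at most $2$, a common optimal utility $\beta_0\ge1$, and a common average utility $\alpha_0\le2/N+\varepsilon\le\rho$. Multiply each measure by $\sigma$ and add mass $\tau$ on the outcome $[n]$, where

$$
\sigma=\frac{\beta-\alpha}{\beta_0-\alpha_0}>0,\qquad \tau=\frac{\alpha\beta_0-\alpha_0\beta}{\beta_0-\alpha_0}\ge0 .
$$

The optimal utility becomes $\sigma\beta_0+\tau=\beta$, and the average becomes $\sigma\alpha_0+\tau=\alpha$. In particular, $\sigma\le\beta$ and $\tau\le\alpha$. The total mass is at most $2\sigma+\tau\le2\beta\le1$. We put the remaining probability on $\varnothing$.

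If $\kappa\ge2$, (17) shows that every rule obtains at most $3\sigma/K+\tau\le6\beta/\kappa+\alpha$ on some member. If $\kappa<2$, the last bound is trivial because it exceeds $\beta$. Finally,

$$
\frac{6\beta}\kappa+\alpha\le7\alpha+4.8\cdot10^7\,\frac{\beta^2}{\Gamma\alpha}.\qquad\blacksquare
$$

### B.3 The Price Formula and Its Consequences

*Proof of Theorem 3.* At a minimizer, Theorem 1 gives $\bar\mu\le\widehat\mu$ and then $\mu^\star\le500\sqrt\Gamma\,\widehat\mu$. This is the upper bound.

For the lower bound, put $\varepsilon=1/\sqrt\Gamma$ and $K=\lfloor\sqrt\Gamma/(4\cdot10^6)\rfloor$. If $K<2$, then $\Gamma$ is bounded by an absolute constant, and it suffices that every utility ratio is at least $1$.

Otherwise Lemma 3 applies, since $\sqrt\Gamma\le N$. Add mass $2/K$ on $[n]$, bring the total mass to $9$ by adding mass on $\varnothing$, and normalize. Then $\mu^\star\ge1/9$. By (17), every rule obtains at most $5/(9K)$ for some $B$. Hence $D_\phi(n,k)\ge K/5$.

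We next check the covariances of these distributions. Every option has $\mu_i\le1/3$, and options outside $B$ have $\mu_i\le4/(9K)$. Two members of $B$ succeed together with probability at least $1/9\ge\mu_i\mu_j$. Any other pair succeeds together with probability at least $2/(9K)\ge\mu_i\mu_j$.

Finally, fix $\phi$. The function $g(-r)/G(r)$ is bounded on bounded intervals, so (2) forces $R\to\infty$ as $N\to\infty$. Thus

$$
\Gamma/N^2=G(R)\to0,\qquad \Gamma/N=g(-R)\to\sup g.
$$

The last quantity is finite exactly when $\phi$ is Lipschitz. $\blacksquare$

**The entries of Table 1.** The logistic loss is Lipschitz. For the other rows, $\int_0^\infty x^2g(x)\,dx$ is finite. Hence $G(R)=\Theta(R^{-3})$, and (2) becomes $R^3g(-R)=\Theta(N)$.

For the power hinge, $g(-R)=(1+R)^{p-1}$. This gives $R=\Theta(N^{1/(p+2)})$ and $\Gamma=\Theta(N^{(2p+1)/(p+2)})$. For the exponential loss, $R=\Theta(\log N)$ and $\Gamma=N^2G(R)=\Theta(N^2/\log^3N)$.

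*Proof of Corollary 1.* Let $k=n/N$, and rank the options in any fixed order. Each of the first $k$ options is the highest-ranked draw with probability at least

$$
\frac Nn\Big(1-\frac kn\Big)^{N-1}\ge\frac1{ek}.
$$

The learner therefore obtains at least $\widehat\mu/e$, and the oracle obtains at least $\mu^\star/e$.

Fix an optimal $k$-set. Every option outside it has $\mu_i\le\mu^\star$, and the draws inside it have expected total utility $(N/n)k\mu^\star=\mu^\star$. The oracle therefore obtains at most $2\mu^\star$. By Theorem 3, the ratio is at most $1000e\sqrt\Gamma$.

For the lower bound, take $K$ and the distributions from the proof of Theorem 3, with a common minimizer. The case $K<2$ is again trivial. Otherwise the learner's choice is independent of $B$, so it obtains at most $5/(9K)$ for some $B$. The oracle obtains at least $1/(9e)$. $\blacksquare$

## C Discussions

**Scope.** The constants are absolute but large. Our results describe growth in $n/k$ and give no useful numerical bound for the four combinations in the experiments of Meng et al. The lower bounds concern free scores and worst-case utility distributions, and a weight penalty or a restricted scoring class can change the minimizers. Losses with a kink, such as the hinge, and nonmonotone losses, such as the squared loss, are not covered.

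**The role of ties.** The objective (1) ignores pairs with equal outcomes. Replacing $w_{ij}$ by $(1+\mu_i-\mu_j)/2$ counts a binary tie as half a win for each side. With these weights, $-\partial_i\mathcal L=\Phi(\mu_i,S_i)$, where

$$
\Phi(v,s)=\frac12\sum_j\big[(1+v-\mu_j)\,g(s-S_j)-(1-v+\mu_j)\,g(S_j-s)\big].
$$

On $[0,1]\times\mathbb R$, this function is strictly increasing in $v$ and nonincreasing in $s$. Every minimizer then has $S_i>S_j$ whenever $\mu_i>\mu_j$. This is the standard argument for order-preserving losses (Zhang, 2004; Buffoni et al., 2011). Theorem 3 therefore measures, for each admissible loss, the worst-case cost of discarding the comparisons on which the options agree.
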